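\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\nint}[1]{\left\langle#1\right\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Stable classification and lattice reduction]{Stable classification of signals under a finite Abelian group action: the role of lattice reduction}
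\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $G$ be a finite Abelian group of exponent $q$ acting diagonally on $\C^N$. We construct an invariant transform that takes powers only of the phases of a signal, is bi-Lipschitz on all of $\C^N/G$, and can be evaluated in time polynomial in $N$, $\log q$ and the precision. Its distortion is $O(N^8\min\{q,2^{N/2}\})$. With access to an algorithm that approximates shortest lattice vectors within a factor $\alpha$, the distortion becomes $O(\alpha N^{17/2})$, for every $G$. Conversely, a polynomial time construction of transforms of this type for all $G$, with distortion $D$, approximates shortest vectors within $2\sqrt N D$. The two problems are therefore equivalent up to a power of $N$. We also exhibit explicit groups that admit transforms of polynomial distortion, but none, of any type, with circuits of polynomial size, unless such circuits approximate the closest vector problem within a polynomial factor. Finally, a random projection reduces the target space to $\C^{3N}$, with distortion $(qN)^{O(1)}$.
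\end{abstract}

\maketitle

\section{Introduction}

In many classification tasks, two signals that differ by a symmetry should receive the same label. A common way to achieve this is to apply an invariant transform before classifying, as with Mallat's scattering transform \cite{Mallat}. Such a transform should tell different orbits apart, should keep the distances between orbits up to a moderate factor, and should be cheap to evaluate. This paper studies how far these three requirements are compatible when the symmetries form a finite Abelian group $G$ acting on $\C^N$.

Cahill, Contreras and Contreras Hip treated cyclic groups in \cite{prev} and all finite Abelian groups in \cite{CCC}. Polynomial invariants involve high powers of the entries, which are harmful in finite precision. They therefore proposed to store the moduli of the entries and to take powers only of the phases. Their transform has values in $\C^{3N+1}$ and separates orbits. It is Lipschitz among signals with a common support, but it is discontinuous, and no lower Lipschitz bound is given. It is assembled from one monomial for each set of at most $\operatorname{rank}(G)+1$ coordinates, and there can be exponentially many such sets.

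Later work supplies some of the missing properties separately. Dym and Gortler \cite{DG} give a general method for separating orbits with few measurements. Max filter banks \cite{CIMP} are bi-Lipschitz whenever they are injective \cite{BT}. Random banks have distortion at most about $|G|^{5/2}$ \cite{MQ}, which is the general bound recorded in \cite{BDMQV}. However, $|G|$ is typically exponential in the length of a description of $G$. Moreover, for a group of sign changes, evaluating one max filter amounts to decoding a linear code, which is NP-hard \cite{BMT}. Eriksson-Bique \cite{EB} proved that the distortion can be bounded in terms of $N$ alone, without addressing the cost of evaluation. On the algorithmic side, B\"urgisser, Do\u{g}an, Makam, Walter and Wigderson decide equality of orbits of torus actions in polynomial time \cite{BDMWW1}, and relate the approximation of distances between such orbits to the closest vector problem \cite{BDMWW2}. Their algorithms compare two given signals and do not produce a transform.

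We show that the proposal of \cite{CCC} can be carried out with global two-sided bounds and in polynomial time, and we identify what limits the resulting stability. The exponents of the invariant monomials form a lattice, and the moduli of a signal define a norm on this lattice. We choose short exponents for that norm, and we let the choice vary with the signal in a Lipschitz way. Given a method for approximating shortest lattice vectors within a factor $\alpha$, Theorem \ref{mainthm} produces a transform with
\[
\frac{d_G([x],[y])}{C\alpha N^{17/2}}\le \norm{\Phi(x)-\Phi(y)}\le d_G([x],[y])\qquad\text{for all }x,y\in\C^N .
\]
Theorem \ref{converse} shows that, for transforms of this type, the dependence on $\alpha$ is the right one. We add some comments.

\begin{itemize}
\item[1)] With the LLL algorithm \cite{LLL} we obtain, unconditionally, a polynomial time transform whose distortion depends only on $N$. If the exponent of $G$ is polynomial in $N$, a simpler choice of exponents gives polynomial distortion in polynomial time, however large $G$ is. To our knowledge, no polynomial time bi-Lipschitz transform was known for general finite Abelian groups.

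\item[2)] The signals with given moduli form, modulo $G$, a flat torus up to a bounded distortion. Flat tori of dimension $N$ embed in Hilbert space with distortion $O(\sqrt{N\log N})$ \cite{HR,ART}, and some require distortion of order $\sqrt N$ \cite{KN}. So some power of $N$ must appear in our bounds. We have not tried to minimize it. The new difficulty here is that the torus changes with the moduli and collapses when entries vanish.

\item[3)] For a single lattice, a precomputed list of short dual vectors suffices to estimate distances within a polynomial factor \cite{AR}. One might hope that precomputation depending on $G$ similarly removes the need for lattice reduction. Theorem \ref{hard} shows that it does not, because for suitable groups the moduli of the signal can select an arbitrary lattice. This theorem places no restriction on the form of the transform.

\item[4)] Our basic transform has $O(N^4)$ components. Theorem \ref{few} lowers this to $O(N\log(qN))$, where $q$ is the exponent of $G$, at the cost of a power of $N$ in the distortion. It lowers it to $3N$ at the cost of a power of $qN$. We do not obtain linear target dimension together with a distortion independent of $q$.
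\end{itemize}

Section \ref{sec:notation} fixes notation and states the results. In Section \ref{sec:glue} we build the transform from a family of monomial maps with two properties, and in Section \ref{sec:monomial} we construct such a family. Section \ref{sec:converse} contains the two converse theorems, and Section \ref{sec:few} reduces the number of measurements.

\section{Notation and main results}\label{sec:notation}

Throughout, $N\ge2$, logarithms are to base $2$, and $C$ denotes an absolute constant that may change from line to line. We write $\e(t)=\exp(2\pi i t)$, and $\nint{t}$ for the distance from $t\in\R$ to $\Z$. Then
\begin{equation}\label{chord}
4\nint{t}\le|\e(t)-1|\le2\pi\nint{t}.
\end{equation}
Products and quotients of vectors are taken entry by entry, $v\cdot w$ is the dot product, and $\one_k$ is the $k$-th standard basis vector. A signal is written $x=r\,\e(\theta)$, where $r=|x|\in[0,\infty)^N$ is its vector of moduli and $\theta\in\R^N$.

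A unitary action of a finite Abelian group is diagonal in a suitable orthonormal basis. We always work in that basis and identify $G$ with a group of diagonal matrices. Put
\[
L=\{v\in\Z^N: g_1^{v_1}\cdots g_N^{v_N}=1\text{ for all }g\in G\}.
\]
The dual lattice $L^*=\{\xi\in\R^N:v\cdot\xi\in\Z\text{ for all }v\in L\}$ contains $\Z^N$, and $G=\e(L^*)$. We fix an integer $q\ge2$ with $q\Z^N\subset L$, for instance the exponent of $G$ if $G$ is nontrivial. As an input to an algorithm, $G$ is presented by $q$ and a basis of $L$ with entries in $[0,q]$, all in binary.

The quotient metric is $d_G([x],[y])=\min_{g\in G}\norm{x-gy}$, which we abbreviate to $d_G(x,y)$. A map $\Phi:\C^N\to\C^m$ has \emph{distortion at most $D$} if, after multiplication by a positive constant, it satisfies
\begin{equation}\label{bilip}
D^{-1}d_G(x,y)\le\norm{\Phi(x)-\Phi(y)}\le d_G(x,y)\qquad\text{for all }x,y\in\C^N.
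\end{equation}
Such a map is invariant and separates orbits.

\begin{definition}
A \emph{phase transform} is a map $\Phi:\C^N\to\C^m$ of the form
\[
\Phi(r\,\e(\theta))=\sum_{v\in L,\ \supp v\subset\supp r}a_v(r)\,\e(v\cdot\theta),\qquad a_v(r)\in\C^m,
\]
with finitely many nonzero terms for each $r$. An algorithm \emph{expands} $\Phi$ if, given $G$ and a rational vector $r$, it lists the exponents $v$ and the coefficients $a_v(r)$ of the nonzero terms.
\end{definition}

Here $\e(v\cdot\theta)=\prod_k(x_k/|x_k|)^{v_k}$, so the transform into $\C^{3N+1}$ in \cite{CCC} is a phase transform. If $\Phi$ satisfies \eqref{bilip} and can be expanded in polynomial time, then it can be evaluated to any prescribed number of bits in polynomial time: round the moduli and use repeated squaring.

\subsection{Main results}

An \emph{$\alpha$-SVP algorithm}, where $\alpha=\alpha(N)\ge1$, is a deterministic algorithm that takes a basis of a nonzero lattice contained in $\mathbb Q^N$ and returns a nonzero lattice vector at most $\alpha$ times as long as the shortest one. If such an algorithm is available as a subroutine, we put
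\begin{equation}\label{gamma}
\gamma=\min\{q,\ 2^{N/2},\ \alpha\sqrt N\}.
\end{equation}
Otherwise we omit the last term.

\begin{theorem}\label{mainthm}
For every finite Abelian group $G$ acting diagonally on $\C^N$ there is a phase transform $\Phi:\C^N\to\C^m$, with $m\le CN^4$, whose distortion is at most
\[
C\gamma N^8 .
\]
The entries of its exponents are at most $6N^2q^3$ in absolute value. A single deterministic algorithm expands these transforms in time polynomial in $N$, $\log q$ and the bit length of $r$, with polynomially many calls to the $\alpha$-SVP algorithm if one is used.
\end{theorem}

Taking $\alpha=1$ shows that transforms of distortion $CN^{17/2}$ exist for every $G$. Without any subroutine we get distortion $CN^8\min\{q,2^{N/2}\}$ in polynomial time. The next result explains the gap between these two bounds.

\begin{theorem}\label{converse}
Suppose that a deterministic polynomial time algorithm expands, for every $N$ and every finite Abelian group acting diagonally on $\C^N$, a phase transform of distortion at most $D(N)$. Then there is a polynomial time $\alpha$-SVP algorithm with $\alpha=2\sqrt N\,D(N)$.
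\end{theorem}

\begin{corollary}
Up to factors polynomial in $N$, the distortions attainable for all $G$ by phase transforms expanded in deterministic polynomial time are the factors within which shortest vectors can be approximated in deterministic polynomial time.
\end{corollary}

The following theorem concerns transforms of any form, which may be tailored to the group at no cost. Let $\mathrm{CVP}_n$ be the problem of computing $\dist(t,B\Z^n)$, where the nonsingular matrix $B\in\Z^{n\times n}$ and the vector $t\in\Z^n$ have entries of absolute value less than $2^n$.

\begin{theorem}\label{hard}
For each $n\ge2$ there is an explicit Abelian group $G_n$ of exponent $Q=2^{6n^2}$, acting diagonally on $\C^N$ with $N=2n+2n^2(n+1)$, with the following property. Let $\Phi:\C^N\to\C^m$ be any map that satisfies \eqref{bilip} for $G_n$. Suppose that a Boolean circuit of size $S$ computes $\Phi$, with Euclidean error at most $1$, on all signals whose entries are Gaussian integers of modulus at most $Q^3$. Then a circuit of size $(S+n)^{O(1)}$ approximates $\mathrm{CVP}_n$ within a factor $3D$.
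\end{theorem}

It is widely believed that circuits of polynomial size cannot approximate $\mathrm{CVP}_n$ within any fixed power of $n$. Worst-case assumptions of this kind underlie lattice cryptography \cite{Regev}. Under this assumption, the groups $G_n$ have transforms of polynomial distortion, but no such transforms have circuits of polynomial size.

Our last result concerns the dimension of the target.

\begin{theorem}\label{few}
Let $G$ and $\gamma$ be as in Theorem \ref{mainthm}, and let $m\ge3N$. There is a random phase transform $\Phi:\C^N\to\C^m$ which, with probability at least $1-2^{-N}$, has distortion at most
\[
C\gamma N^{12}(qN)^{CN/m}.
\]
It is specified by a number of random bits polynomial in $N$ and $\log q$. Given these bits, it is expanded in polynomial time as in Theorem \ref{mainthm}.
\end{theorem}

In particular, groups of polynomially bounded exponent have polynomial time transforms into $\C^{3N}$ with polynomial distortion. This includes the translations of images considered in \cite{CCC} and all groups of sign changes.

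\section{A $G$-invariant, globally bi-Lipschitz transform}\label{sec:glue}

\subsection{Signals with equal moduli}

For $r\in[0,\infty)^N$ and $\delta\in\R^N$ define
\[
L_r=\{v\in L:\supp v\subset\supp r\},\qquad \Delta_r(\delta)=\min_{\xi\in L^*}\norm{r(\delta-\xi)}.
\]
On real vectors supported in $\supp r$ we use the Euclidean norm
\[
\norm{v}_r=\Big(\sum_{k\in\supp r}v_k^2/r_k^2\Big)^{1/2}.
\]
We need the following transference theorem. A version with a quadratic factor is due to H\aa stad \cite{Hastad}.

\begin{theorem}[Banaszczyk \cite{Ban}]\label{transference}
Let $\Lambda\subset\R^n$ be a lattice of full rank and let $z\in\R^n\setminus\Lambda$. There is a nonzero $w$ in the dual lattice with $\dist(z,\Lambda)\le Cn\nint{w\cdot z}/\norm{w}$.
\end{theorem}

\begin{lemma}\label{torus}
Let $x=r\,\e(\theta)$, $y=r\,\e(\varphi)$ and $\delta=\theta-\varphi$.
\begin{itemize}
\item[(a)] $4\Delta_r(\delta)\le d_G(x,y)\le2\pi\Delta_r(\delta)$.
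\item[(b)] $\nint{v\cdot\delta}\le\norm{v}_r\Delta_r(\delta)$ for all $v\in L_r$.
\item[(c)] If $\Delta_r(\delta)>0$, there is a nonzero $\chi\in L_r$ with $\Delta_r(\delta)\le CN\nint{\chi\cdot\delta}/\norm{\chi}_r$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Z^N\subset L^*$, we have
\begin{equation}\label{delta}
\Delta_r(\delta)^2=\min_{\xi\in L^*}\sum_kr_k^2\nint{\delta_k-\xi_k}^2 ,
\end{equation}
and (a) follows from \eqref{chord}. For $\xi\in L^*$ we have $\nint{v\cdot\delta}\le|v\cdot(\delta-\xi)|$, so the Cauchy--Schwarz inequality gives (b). Finally, $rL^*$ is a lattice of full rank in $\R^{\supp r}$, and its dual is $\{v/r:v\in L_r\}$. Theorem \ref{transference} with $z=r\delta$ gives (c).
\end{proof}

As in \cite{CCC}, we will record the moduli separately. A lower bound is then needed only for signals with the same moduli.

\begin{lemma}\label{moduli}
Let $K\ge1$. Suppose that $\norm{\Theta(x)-\Theta(y)}\le d_G(x,y)$ for all $x,y$, and that $\norm{\Theta(x)-\Theta(y)}\ge d_G(x,y)/K$ whenever $|x|=|y|$. Then $\Phi(x)=(|x|,\Theta(x))$ has distortion at most $5K$.
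\end{lemma}

\begin{proof}
Write $x=r\,\e(\theta)$ and $y=r'\e(\varphi)$. The action preserves moduli, so $\norm{r-r'}\le d_G(x,y)$, and $\Phi$ is $\sqrt2$-Lipschitz. The signal $y'=r\,\e(\varphi)$ satisfies $\norm{y-y'}=\norm{r-r'}$. Therefore
\begin{align*}
d_G(x,y)&\le K\norm{\Theta(x)-\Theta(y')}+\norm{r-r'}\\
&\le K\norm{\Theta(x)-\Theta(y)}+(K+1)\norm{r-r'}\le3K\norm{\Phi(x)-\Phi(y)}.\qedhere
\end{align*}
\end{proof}

\subsection{Gluing monomial maps}

Let $\D$ be the set of vectors in $\R^N$ each of whose entries is $0$ or of the form $2^j$ with $j\in\Z$.

\begin{definition}\label{admissible}
A family of maps $F_\rho:\R^N\to\C^M$, indexed by $\rho\in\D$, is \emph{$K$-admissible} if each entry of $F_\rho(\theta)$ is a constant multiple of $\e(v\cdot\theta)$ for some $v\in L_\rho$, and the following conditions hold.
\begin{itemize}
\item[(A1)] For all $\rho$, $\theta$ and $\varphi$,
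\[
K^{-1}\Delta_\rho(\theta-\varphi)\le\norm{F_\rho(\theta)-F_\rho(\varphi)}_\infty\le6\pi N^2\Delta_\rho(\theta-\varphi).
\]
\item[(A2)] Let $a>0$. If $\rho$ and $\rho'$ agree in every coordinate in which one of them exceeds $a$, then $\norm{F_\rho(\theta)-F_{\rho'}(\theta)}_\infty\le2a$ for all $\theta$.
\end{itemize}
\end{definition}

Condition (A2) says that small entries of the signal affect only small entries of the map. This is what will give continuity across changes of support.

We glue the maps $F_\rho$ by averaging over shifted dyadic grids. Averaging over random partitions is a standard way to produce Lipschitz maps; see \cite{LN}. For $\tau\in[1,2)$, let $\rho(r,\tau)\in\D$ be the vector whose $k$-th entry is the largest power of $2$ not exceeding $r_k/\tau$, or $0$ if $r_k=0$. Then
\begin{equation}\label{compare}
r_k/4\le\rho(r,\tau)_k\le r_k .
\end{equation}
If $r_k>0$, write $r_k=\tau_kp_k$, where $p_k$ is a power of $2$ and $\tau_k\in[1,2)$. Then
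\begin{equation}\label{jump}
\rho(r,\tau)_k=p_k\ \text{ for }\tau\le\tau_k,\qquad\rho(r,\tau)_k=p_k/2\ \text{ for }\tau>\tau_k .
\end{equation}
Divide $[1,2)$ into half-open intervals $I_0,\dots,I_N$ of equal length, and define
\begin{equation}\label{Psi}
\Psi(r\,\e(\theta))=\Big((N+1)\int_{I_\nu}F_{\rho(r,\tau)}(\theta)\,d\tau\Big)_{\nu=0}^N\in\C^{(N+1)M}.
\end{equation}
All exponents that occur lie in $L_r$, so $\Psi$ is a well defined phase transform. By \eqref{jump}, at most $N+1$ different vectors $\rho$ occur for a given $r$.

\begin{proposition}\label{glue}
If the family $(F_\rho)$ is $K$-admissible, then
\begin{equation}\label{upper}
\norm{\Psi(x)-\Psi(y)}_\infty\le CN^2d_G(x,y)\qquad\text{for all }x,y\in\C^N,
\end{equation}
and for all $r$, $\theta$ and $\varphi$,
\begin{equation}\label{same}
\frac{\Delta_r(\theta-\varphi)}{4K}\le\norm{\Psi(r\,\e(\theta))-\Psi(r\,\e(\varphi))}_\infty\le6\pi N^2\Delta_r(\theta-\varphi).
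\end{equation}
\end{proposition}

\begin{proof}
By \eqref{compare} we have $\Delta_r/4\le\Delta_{\rho(r,\tau)}\le\Delta_r$. Averaging (A1) gives the upper bound in \eqref{same}. One of the $N+1$ intervals $I_\nu$ contains none of the points $\tau_k$. On that interval $\rho(r,\tau)$ is constant, so the corresponding block of $\Psi$ is a single map $F_\rho$. This gives the lower bound.

Next fix the phases, and suppose that $r'$ differs from $r$ only in that $r_k'<r_k$. By (A2), the two integrands differ by at most $2r_k$. They are equal outside the set
\[
E=\{\tau\in[1,2):\rho(r,\tau)_k\ne\rho(r',\tau)_k\}.
\]
We claim that the measure of $E$ is at most $4(r_k-r_k')/r_k$. This is clear if $r_k'\le r_k/2$. Otherwise, $E$ is the part of $[1,2)$ covered by the intervals $(2^jr_k',2^jr_k]$ with $j\in\Z$. Hence
\[
|E|\le2\int_E\frac{d\tau}{\tau}=2\ln\frac{r_k}{r_k'}\le\frac{2(r_k-r_k')}{r_k'}\le\frac{4(r_k-r_k')}{r_k},
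\]
as claimed. Changing one modulus at a time, we find for arbitrary $r$ and $r'$ that
\begin{equation}\label{radial}
\norm{\Psi(r\,\e(\varphi))-\Psi(r'\e(\varphi))}_\infty\le8(N+1)\norm{r-r'}_1\le CN^{3/2}\norm{r-r'}.
\end{equation}
Finally let $x=r\,\e(\theta)$, $y=r'\e(\varphi)$ and $y'=r\,\e(\varphi)$. Then $\norm{r-r'}\le d_G(x,y)$ and $d_G(x,y')\le2d_G(x,y)$. Apply \eqref{same} and Lemma \ref{torus}(a) to the pair $x,y'$, and \eqref{radial} to the pair $y',y$. This proves \eqref{upper}.
\end{proof}

\section{Monomial maps from lattice reduction}\label{sec:monomial}

We now construct an admissible family. A short basis of $L_\rho$ is not enough for our argument, for two reasons. It may change completely when a tiny entry of $\rho$ changes, which would violate (A2). Also, a short vector may have very large coefficients in a short basis, which obstructs the proof of (A1). The first two subsections deal with these points in turn.

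\subsection{A flag of short vectors}

Let $\Gamma$ be the least power of $2$ with $\Gamma\ge qN$.

\begin{lemma}\label{reduce}
Let $\gamma$ be given by \eqref{gamma}. For each nonzero $\sigma\in\{0,1,2,4,\dots,\Gamma\}^N$ one can compute an ordered, linearly independent list $W(\sigma)\subset L_\sigma$ such that every $\chi\in L_\sigma$ lies in the real span of
\[
\{v\in W(\sigma):\norm{v}_\sigma\le\gamma\norm{\chi}_\sigma\}.
\]
The computation is deterministic and takes time polynomial in $N$ and $\log q$, with at most $N$ calls to the $\alpha$-SVP algorithm. Every $v\in W(\sigma)$ satisfies $\norm{v}_\sigma\le\gamma q$.
\end{lemma}

\begin{proof}
If $\gamma=q$, take the vectors $q\one_k$ with $k\in\supp\sigma$. Indeed, $\chi_k\neq0$ implies $\norm{q\one_k}_\sigma\le q\norm{\chi}_\sigma$.

In the other two cases we produce a list $v_1,v_2,\dots$ spanning $\R^{\supp\sigma}$, with Gram--Schmidt vectors $v_1^*,v_2^*,\dots$ for the norm $\norm{\cdot}_\sigma$. Given $\chi\ne0$, let $i$ be the least index such that $\chi$ is in the span of $v_1,\dots,v_i$. We must bound $\norm{v_j}_\sigma$ for $j\le i$.

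If $\gamma=2^{N/2}$, take an LLL-reduced basis of $L_\sigma$. It satisfies $\norm{v_j}_\sigma\le2^{(i-1)/2}\norm{v_i^*}_\sigma$ for $j\le i$ \cite{LLL}, and $\norm{v_i^*}_\sigma\le\norm{\chi}_\sigma$.

If $\gamma=\alpha\sqrt N$, use approximate Korkin--Zolotarev reduction, as in \cite{LLS}. Having chosen $v_1,\dots,v_{j-1}$, project $L_\sigma$ orthogonally to their span. Let $v_j^*$ be an $\alpha$-approximate shortest vector of the projection, and lift it to a vector $v_j\in L_\sigma$ whose coefficients along $v_1^*,\dots,v_{j-1}^*$ are at most $1/2$ in absolute value. For $j\le i$ the projection of $\chi$ is nonzero, so $\norm{v_j^*}_\sigma\le\alpha\norm{\chi}_\sigma$. Hence $\norm{v_j}_\sigma\le\alpha\sqrt N\norm{\chi}_\sigma$ for $j\le i$.

For the last assertion, note that $\norm{q\one_k}_\sigma\le q$ for $k\in\supp\sigma$. So the members of $W(\sigma)$ of norm at most $\gamma q$ already span $\R^{\supp\sigma}$. By linear independence there are no others.
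\end{proof}

Fix a nonzero $\rho\in\D$. Call $t>0$ a \emph{level} of $\rho$ if it is one of the entries of $\rho$. For each level $t$ put
\[
\sigma^t_k=\begin{cases}\min\{\rho_k/t,\Gamma\}&\text{if }\rho_k\ge t,\\0&\text{otherwise.}\end{cases}
\]
To each $v\in W(\sigma^t)$ assign a \emph{key} $\kappa$, the least power of $2$ with $\kappa\ge\max\{1,\norm{v}_{\sigma^t}\}/t$. Since $t\sigma^t_k\le\rho_k$, we have
\begin{equation}\label{key}
\norm{v}_\rho\le\kappa,\qquad1\le\kappa t\le2\gamma q .
\end{equation}
Merge the lists of all levels and sort them by increasing key. Break ties first by decreasing level and then by position in $W(\sigma^t)$. Discard each vector that lies in the span of its predecessors. Call the remaining vectors $s_1,\dots,s_n$, where $n=|\supp\rho|$, and their keys $\kappa_1\le\dots\le\kappa_n$. Let $V_i$ be the real span of $s_1,\dots,s_i$, with $V_0=\{0\}$.

\begin{lemma}\label{flag}
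Let $1\le i\le n$.
\begin{itemize}
\item[(a)] Every vector in $V_i$ is supported in $\{k:\rho_k\ge1/\kappa_i\}$.
\item[(b)] Every $\chi\in L_\rho\setminus V_{i-1}$ satisfies $\kappa_i\le4\gamma\norm{\chi}_\rho$.
\item[(c)] Suppose that $\rho$ and $\rho'$ agree in every coordinate in which one of them exceeds $a$. Then the pairs $(s_i,\kappa_i)$ with $\kappa_i<1/a$ are the same for $\rho$ and $\rho'$, in the same order.
\end{itemize}
\end{lemma}

\begin{proof}
A listed vector with key $\kappa$ comes from a level $t\ge1/\kappa$ and is supported where $\rho_k\ge t$. This proves (a). It also shows that keys less than $1/a$ come from levels greater than $a$. Those levels and their vectors $\sigma^t$ are the same for $\rho$ and $\rho'$, which proves (c).

All listed vectors with key less than $\kappa_i$ lie in $V_{i-1}$. So for (b) it suffices to show that each nonzero $\chi\in L_\rho$ is in the span of the listed vectors with key at most $4\gamma\norm{\chi}_\rho$. Let $t$ be the minimum of $\rho_k$ over $k\in\supp\chi$. Since $\chi$ has integer entries, $t\norm{\chi}_\rho\ge1$. For each $k$ with $\rho_k>\Gamma t$, replace $\chi_k$ by its remainder modulo $q$. The resulting vector $\chi'$ lies in $L_{\sigma^t}$, and
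\[
\norm{\chi'}_{\sigma^t}\le t\norm{\chi}_\rho+q\sqrt N/\Gamma\le2t\norm{\chi}_\rho .
\]
By Lemma \ref{reduce}, $\chi'$ is in the span of vectors of level $t$ with key at most $4\gamma\norm{\chi}_\rho$. The difference $\chi-\chi'$ is a combination of vectors $\one_k$ with $\rho_k>\Gamma t$. Each of these is in the span of the list of level $\rho_k$. By \eqref{key}, the keys in that list are at most $2\gamma q/\rho_k\le2\gamma/t\le2\gamma\norm{\chi}_\rho$.
\end{proof}

\subsection{The exponents}

In this subsection lengths, determinants and orthogonality refer to $\norm{\cdot}_\rho$. Put $\Lambda_i=L\cap V_i$. Choose $b_i\in\Lambda_i$ that generates $\Lambda_i/\Lambda_{i-1}\cong\Z$. We do this by a fixed Hermite normal form computation whose only inputs are $L$ and $s_1,\dots,s_i$. Let $h_i$ be the component of $b_i$ orthogonal to $V_{i-1}$.

\begin{lemma}\label{height}
We have $(4\gamma\sqrt N)^{-N}\kappa_i\le\norm{h_i}_\rho\le\kappa_i$. Moreover, $1\le\kappa_i\rho_k\le4\gamma q$ for every $k\in\supp h_i$.
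\end{lemma}

\begin{proof}
The component of $s_i$ orthogonal to $V_{i-1}$ is a nonzero integer multiple of $h_i$, so $\norm{h_i}_\rho\le\kappa_i$. Among any $l$ independent vectors, one lies outside $V_{l-1}$. By Lemma \ref{flag}(b), the $l$-th successive minimum of $\Lambda_i$ is therefore at least $\kappa_l/(4\gamma)$. Minkowski's second theorem bounds the product of these minima by $i^{i/2}\det\Lambda_i$. On the other hand, Hadamard's inequality gives $\det\Lambda_{i-1}\le\kappa_1\cdots\kappa_{i-1}$. Since $\norm{h_i}_\rho=\det\Lambda_i/\det\Lambda_{i-1}$, the lower bound follows.

Let $k\in\supp h_i$. Lemma \ref{flag}(a) gives $\kappa_i\rho_k\ge1$. The vector $q\one_k\in L_\rho$ is not orthogonal to $h_i$, so it is not in $V_{i-1}$. Lemma \ref{flag}(b) then gives $\kappa_i\le4\gamma q/\rho_k$.
\end{proof}

Let $J_i$ be the least integer with $2^{J_i}\norm{h_i}_\rho\ge N^2\kappa_i$. By Lemma \ref{height}, and because $\gamma\le2^{N/2}$,
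\[
0<J_i\le J:=\big\lceil\log\big(N^2(4\gamma\sqrt N)^N\big)\big\rceil\le CN^2 .
\]
Our exponents are the binary multiples of $b_i$, reduced by the earlier vectors. For $0\le j\le J_i$, write $2^j(b_i-h_i)=\sum_{l<i}\mu_ls_l$ with real $\mu_l$, and define
\[
c_{ij}=2^jb_i-\sum_{l<i}\lfloor\mu_l\rfloor s_l=2^jh_i+\sum_{l<i}(\mu_l-\lfloor\mu_l\rfloor)s_l\in\Lambda_i .
\]
Then
\begin{equation}\label{cij}
c_{ij}-2^jh_i\in V_{i-1},\qquad\norm{c_{ij}-2^jh_i}_\rho\le N\kappa_i,\qquad\norm{c_{ij}}_\rho\le3N^2\kappa_i .
\end{equation}
The entries of $s_l$ are at most $\Gamma\gamma q$ in absolute value, by Lemma \ref{reduce}. Those of $2^jh_i$ are at most $2N^2\cdot4\gamma q$, by Lemma \ref{height}. Since $\gamma\le q$ and $\Gamma<2qN$, we get
\begin{equation}\label{entries}
\norm{c_{ij}}_\infty\le6N^2q^3 .
\end{equation}
The next lemma says that every lattice vector can be reached by a short walk with steps $\pm c_{ij}$.

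\begin{lemma}\label{walk}
Every $\chi\in L_\rho$ can be written as $\chi=\sum_{i,j}m_{ij}c_{ij}$ with integers $m_{ij}$ such that
\[
\sum_{i,j}|m_{ij}|\,\kappa_i\le17NJ\gamma\norm{\chi}_\rho .
\]
\end{lemma}

\begin{proof}
Assume $\chi\ne0$, and let $k$ be the least index with $\chi\in V_k$. Then $\kappa_k\le4\gamma\norm{\chi}_\rho$. Starting from $z_k=\chi$, we define vectors $z_i\in\Lambda_i$ for decreasing $i$.

The component of $z_i$ orthogonal to $V_{i-1}$ is $ah_i$ for some integer $a$. Write $a=\sum_{j=0}^{J_i}m_{ij}2^j$, where the nonzero $m_{ij}$ have the sign of $a$ and $|m_{ij}|\le1$ for $j<J_i$. The leading coefficient satisfies
\[
|m_{iJ_i}|\le\frac{|a|}{2^{J_i}}\le\frac{\norm{z_i}_\rho}{N^2\kappa_i}.
\]
Hence the cost $w_i=\sum_j|m_{ij}|\kappa_i$ of this step satisfies
\begin{equation}\label{cost}
w_i\le N^{-2}\norm{z_i}_\rho+J\kappa_k .
\end{equation}
Put $z_{i-1}=z_i-\sum_jm_{ij}c_{ij}$. By \eqref{cij} it lies in $\Lambda_{i-1}$, and
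\[
\norm{z_{i-1}}_\rho\le\norm{z_i-ah_i}_\rho+Nw_i\le\Big(1+\frac1N\Big)\norm{z_i}_\rho+NJ\kappa_k .
\]
There are at most $N$ steps, so $\norm{z_i}_\rho\le3(\norm{\chi}_\rho+N^2J\kappa_k)$ for all $i$. Now \eqref{cost} gives $w_i\le\norm{\chi}_\rho+4J\kappa_k\le17J\gamma\norm{\chi}_\rho$. Since $z_0=0$, summing over $i$ finishes the proof.
\end{proof}

\subsection{The admissible family}

Define $F_\rho(\theta)\in\C^{N\times(J+1)}$ by
\begin{equation}\label{F}
F_\rho(\theta)_{ij}=\begin{cases}\kappa_i^{-1}\,\e(c_{ij}\cdot\theta)&\text{if }i\le n\text{ and }j\le J_i,\\0&\text{otherwise,}\end{cases}
\end{equation}
and put $F_0=0$.

\begin{proposition}\label{family}
The family \eqref{F} is $K$-admissible with $K=C\gamma N^4$.
\end{proposition}

\begin{proof}
Let $\delta=\theta-\varphi$ and $\varepsilon=\norm{F_\rho(\theta)-F_\rho(\varphi)}_\infty$. The upper bound in (A1) follows from \eqref{chord}, Lemma \ref{torus}(b) and \eqref{cij}. For the lower bound, \eqref{chord} gives $\nint{c_{ij}\cdot\delta}\le\varepsilon\kappa_i$ for all $i,j$. Since $\nint{\cdot}$ is subadditive, Lemma \ref{walk} gives
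\[
\nint{\chi\cdot\delta}\le17NJ\gamma\varepsilon\norm{\chi}_\rho\qquad\text{for all }\chi\in L_\rho .
\]
By Lemma \ref{torus}(c), $\Delta_\rho(\delta)\le CN^2J\gamma\varepsilon\le C\gamma N^4\varepsilon$.

Now let $\rho$, $\rho'$ and $a$ be as in (A2). Row $i$ of $F_\rho$ is determined by $L$, $s_1,\dots,s_i$, $\kappa_i$ and the restriction of $\norm{\cdot}_\rho$ to $V_i$. By parts (a) and (c) of Lemma \ref{flag}, these data agree for $\rho$ and $\rho'$ as long as $\kappa_i<1/a$. In all remaining rows, the entries of both maps have modulus at most $a$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{mainthm}.}
Define $\Psi$ by \eqref{Psi} and \eqref{F}. It has at most $CN^4$ components, so by \eqref{upper} its Euclidean Lipschitz constant is at most $C_0N^4$ for an absolute integer $C_0$. By \eqref{same}, Lemma \ref{torus}(a) and Proposition \ref{family}, the map $\Theta=\Psi/(C_0N^4)$ satisfies the hypotheses of Lemma \ref{moduli} with $K=C\gamma N^8$. Thus $\Phi(x)=(|x|,\Theta(x))$ has the required distortion. The bound on the exponents is \eqref{entries}.

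For rational $r$, the points $\tau_k$ are rational, and each integral in \eqref{Psi} is an explicit rational combination of at most $N+1$ maps $F_\rho$. Each $F_\rho$ requires at most $N$ applications of Lemma \ref{reduce}. The rest of the computation consists of sorting, Hermite normal forms and rational linear algebra on data of polynomial bit length.
\qed

\begin{remark}
The distortion bound and the algorithm extend to every closed group of diagonal unitary matrices, with $q$ omitted from \eqref{gamma} and with $\log q$ replaced by the bit length of a basis of $L$. The lattice $L$ may now have rank less than $N$. Take $\Gamma=\infty$, so that $\chi'=\chi$ in the proof of Lemma \ref{flag}. Replace $\R^{\supp\sigma}$ by the span of $L_\sigma$, let $n$ be the rank of $L_\rho$, and apply Theorem \ref{transference} in the span of $\{v/r:v\in L_r\}$. The estimates that involve $q$ are not needed for Proposition \ref{family}.
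\end{remark}

\section{From stable transforms to lattice algorithms}\label{sec:converse}

\subsection{Phase transforms reveal short vectors}

A stable phase transform must put substantial weight on a short exponent. Parseval's identity makes this precise.

\medskip
\noindent\textit{Proof of Theorem \ref{converse}.}
After scaling, the given lattice lies in $\Z^N$. Suppose first that it has full rank, and call it $L$. Let $G=\e(L^*)$ and $q=2\det L$. Expand the transform for $G$ at $r=(1,\dots,1)$, to obtain
\[
f(\theta)=\Phi(\e(\theta))=\sum_{v\in L}a_v\,\e(v\cdot\theta).
\]
Return the shortest $v\ne0$ with $a_v\ne0$.

To analyze this, normalize $\Phi$ as in \eqref{bilip}. Each partial derivative of $f$ has norm at most $2\pi$, so Parseval's identity gives
\[
\sum_v\norm{a_v}^2\norm{v}^2\le N.
\]
Let $\chi$ be a shortest nonzero vector of $L$. By parts (a) and (b) of Lemma \ref{torus},
\[
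\norm{f(\theta)-f(\varphi)}\ge\frac{4\nint{\chi\cdot(\theta-\varphi)}}{D\norm{\chi}} .
\]
Square this and average over $\theta,\varphi\in[0,1]^N$. The mean of $\nint{\chi\cdot(\theta-\varphi)}^2$ is $1/12$, so
\[
2\sum_{v\ne0}\norm{a_v}^2\ge\frac{4}{3D^2\norm{\chi}^2}.
\]
Comparing the two sums, the returned vector satisfies $\norm{v}^2\le\frac32ND^2\norm{\chi}^2$.

Now suppose that the given lattice $\Lambda$ has smaller rank. Choose a nonzero $b\in\Lambda$, an integer $R>2^N\norm{b}$, and an integer lattice $\Lambda'$ spanning the orthogonal complement of $\Lambda$. Apply the first case to $L=\Lambda\oplus R\Lambda'$, which has the same shortest vectors as $\Lambda$. If the output lies in $\Lambda$, return it. Otherwise its length is at least $R$, which forces $2\sqrt ND>2^N$. In that case the first vector of an LLL-reduced basis of $\Lambda$ is short enough.
\qed

\subsection{One group for all lattices}

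For Theorem \ref{hard} we use pairs of coordinates as switches. A very large modulus enforces a linear relation among the parameters of a group element, and a zero modulus ignores it. Encoding an instance into a fixed structure in this way is in the spirit of hardness results for lattice problems with preprocessing \cite{Mic}. The link between orbit distances and closest vectors appears, for tori that vary with the instance, in \cite{BDMWW2}.

\medskip
\noindent\textit{Proof of Theorem \ref{hard}.}
Put $\omega_l=2^l$ for $0\le l<n$ and $\omega_n=-2^n$. Let $G_n$ be the additive group of tuples $(z_i,u_{jil})$ with entries in $\Z/Q\Z$, where $1\le i,j\le n$ and $0\le l\le n$. Index the coordinates of $\C^N$ by the linear forms
\[
z_i,\qquad y_j=\sum_{i,l}\omega_lu_{jil},\qquad u_{jil},\qquad u_{jil}-z_i .
\]
An element $(z,u)$ multiplies the coordinate indexed by the form $\ell$ by $\e(\ell(z,u)/Q)$.

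Let $(B,t)$ be an instance of $\mathrm{CVP}_n$ and put $d=\dist(t,B\Z^n)$. We may assume $D\le2^n$, since Babai's algorithm \cite{Babai} achieves the factor $2^{n/2}$ in polynomial time. Whether $d=0$ can be decided by linear algebra, so we may also assume $1\le d\le\norm{t}\le\sqrt n\,2^n$. Let $Bz^0$ be a lattice vector closest to $t$. Then $\norm{Bz^0}\le2\norm{t}$, and Cramer's rule with Hadamard's inequality gives
\[
\norm{z^0}\le2\sqrt n\,(\sqrt n\,2^n)^n\le Z:=2^{3n^2}.
\]
Write $B_{ji}=\sum_l\omega_l\beta_{jil}$ with $\beta_{jil}\in\{0,1\}$. Define moduli $r$ as follows: $Q/Z$ on the coordinates $z_i$, $Q$ on the coordinates $y_j$, $Q^2$ on the coordinates $u_{jil}-\beta_{jil}z_i$, and $0$ on the rest. Let $\delta$ be $t_j/Q$ on the coordinate $y_j$ and $0$ elsewhere. Write $|a|_Q$ for the distance from $a$ to $Q\Z$. By \eqref{delta},
\[
\Delta_r(\delta)^2=\min_{(z,u)\in G_n}\Big(\frac1{Z^2}\sum_i|z_i|_Q^2+\sum_j|y_j-t_j|_Q^2+Q^2\sum_{j,i,l}|u_{jil}-\beta_{jil}z_i|_Q^2\Big).
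\]
We claim that
\begin{equation}\label{encode}
d\le\Delta_r(\delta)\le\sqrt2\,d .
\end{equation}
The choice $z=z^0$ and $u_{jil}=\beta_{jil}z^0_i$ gives $y=Bz^0$, and hence $\Delta_r(\delta)^2\le1+d^2\le2d^2$. For the lower bound, suppose that some $(z,u)$ gives a value less than $d^2$. As $d<Q$, the last sum vanishes, so $y\equiv Bz$ modulo $Q$. By the first sum, $z$ has an integer representative with $\norm{z}\le Zd$. For this representative,
\[
|(Bz-t)_j|\le n2^{2n}Z+2^n<Q/2 .
\]
The middle sum is therefore $\norm{Bz-t}^2\ge d^2$, a contradiction. This proves \eqref{encode}.

Let $x=Qr$, which has integer entries. Let $x'$ be obtained from $Qr\,\e(\delta)$ by replacing each of its $n$ coordinates $y_j$ by a Gaussian integer within distance $1$. Both signals can be computed from $(B,t)$ in polynomial time, and their entries have modulus at most $Q^3$. By Lemma \ref{torus}(a) and \eqref{encode},
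\[
4Qd-\sqrt n\le d_{G_n}(x,x')\le2\pi\sqrt2\,Qd+\sqrt n .
\]
Run the circuit on $x$ and on $x'$, and let $E$ be the distance between the two outputs. It is within $2$ of $\norm{\Phi(x)-\Phi(x')}$. Since $d\ge1$, $D\le2^n$ and $Q=2^{6n^2}$, we obtain
\[
3Qd/D\le E\le9Qd .
\]
Thus $E$ determines $d$ within a factor $3D$.
\qed

\section{Transforms with few measurements}\label{sec:few}

As in \cite{prev,CCC}, we reduce the dimension by a linear map. To keep a lower Lipschitz bound, we need a small net for the normalized differences of values of $\Psi$. There are infinitely many maps $F_\rho$, so we first show that they fall into few classes.

\subsection{Types of moduli}

Let $H$ be a positive integer. The \emph{$H$-type} of $\rho\in\D$ consists of its support, together with the numbers $\log(\rho_k/\rho_l)$ for $k,l\in\supp\rho$, each truncated to $[-H,H]$. It is determined by the support, an ordering that sorts the nonzero entries, and the truncated gaps between consecutive entries. So there are at most $(2N(H+1))^N$ types.

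\begin{lemma}\label{type}
Let $2^H\ge8Nq^2$, and let $\rho$ and $\rho'$ be nonzero and have the same $H$-type. Then they have the same $J_i$ and the same exponents $c_{ij}$. Moreover, for each $i$ there is an index $k_0$ such that their keys satisfy
\[
\kappa_i\rho_{k_0}=\kappa_i'\rho'_{k_0}\in[1,2\gamma q].
\]
\end{lemma}

\begin{proof}
Match the level $t=\rho_k$ with the level $t'=\rho_k'$. Since $2^H\ge\Gamma$, matching levels have the same vector $\sigma^t$. They therefore have the same list and the same products $\kappa t\in[1,2\gamma q]$. The ratio of two levels is either the same for $\rho$ and $\rho'$, or exceeds $2\gamma q$ in the same direction for both. In either case the keys compare in the same way. Hence the vectors $s_i$ and $b_i$ are the same for $\rho$ and $\rho'$. Take $k_0$ such that $\rho_{k_0}$ is the level of $s_i$.

Let $h_i$ be defined using $\rho$, and let $k\in\supp h_i$. By Lemma \ref{height}, the ratio $\rho_k/\rho_{k_0}$ lies between $1/(2\gamma q)$ and $4\gamma q$, so it equals $\rho_k'/\rho'_{k_0}$. Thus $\kappa_i\rho_k=\kappa_i'\rho_k'$ on $\supp h_i$. It follows that $h_i$ is also orthogonal to $V_{i-1}$ for $\rho'$, so $h_i'=h_i$. It also follows that $\norm{h_i}_\rho/\kappa_i=\norm{h_i}_{\rho'}/\kappa_i'$. These data determine $J_i$ and $c_{ij}$.
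\end{proof}

For moduli $r$ put $p=\rho(r,1)$, so that $r_k=\tau_kp_k$ as in \eqref{jump} and $\Delta_r/2\le\Delta_p\le\Delta_r$. Let $\Sigma$ be the set of all vectors
\[
\zeta=\frac{\Psi(r\,\e(\theta+\delta))-\Psi(r\,\e(\theta))}{\Delta_p(\delta)},\qquad\text{where }\Delta_p(\delta)>0 .
\]
By \eqref{same} and Proposition \ref{family}, there is $K_0=C\gamma N^4$ such that
\begin{equation}\label{secant}
1/K_0\le\norm{\zeta}_\infty\le CN^2\qquad\text{for all }\zeta\in\Sigma .
\end{equation}

\begin{lemma}\label{net}
For $0<\eta\le1/2$, the set $\Sigma$ is a union of at most $(qN)^{CN}\eta^{-4N}$ subsets of diameter at most $CN^4\eta$ in the norm $\norm{\cdot}_\infty$.
\end{lemma}

\begin{proof}
Changing $\theta$ and $\delta$ by elements of $L^*$ does not change $\zeta$. So we may assume that $\theta\in[0,1)^N$ and that $d:=\Delta_p(\delta)$ equals $\norm{p\delta}$. Let $u=p\delta/d$, a unit vector, and let $p_0$ be the power of $2$ with $d/p_0\in[1,2)$. Let $H$ be the least integer with $2^H\ge16N^2q^3/\eta$. Classify the triples $(r,\theta,\delta)$ by recording
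\begin{itemize}
\item the $H$-type of $(p_0,p_1,\dots,p_N)$;
\item each $\tau_k$, each $u_k$, and $d/p_0$, to within $\eta$;
\item each $\theta_k$, to within $\eta/(6N^3q^3)$.
\end{itemize}
Since $H+1\le C(qN/\eta)^{1/4}$ and $N\ge2$, the number of classes is at most
\[
(qN)^{CN}\eta^{-(N+1)/4}\,\eta^{-3N-1}\le(qN)^{CN}\eta^{-4N}.
\]

Take two triples in one class, and mark the second with primes. By \eqref{Psi} and \eqref{F}, an entry of $\zeta$ is an average over $\tau\in I_\nu$ of terms that are either $0$ or
\begin{equation}\label{term}
\e(c\cdot\theta)\,g(\lambda,w\cdot u),\qquad g(\lambda,a)=\frac{\e(\lambda a)-1}{\lambda},\quad\lambda=\kappa d,\quad w=\frac{c}{\kappa p}.
\end{equation}
Here $c=c_{ij}$ and $\kappa=\kappa_i$ belong to $\rho(r,\tau)$, and $w_k=0$ outside $\supp p$. By \eqref{cij}, $\norm{w}\le3N^2$, so these terms are bounded by $CN^2$.

The sets $\{k:\tau_k<\tau\}$ and $\{k:\tau_k'<\tau\}$ coincide except for a set of $\tau$ of measure at most $N\eta$. The exceptional $\tau$ contribute at most $CN^4\eta$ to each entry of $\zeta-\zeta'$. For the other $\tau$, the vectors $\rho(r,\tau)$ and $\rho(r',\tau)$ have the same $(H-1)$-type, by \eqref{jump}. By Lemma \ref{type}, either both terms are zero, or $c=c'$ and
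\[
\kappa p_{k_0}=\kappa'p'_{k_0}\in[1,4\gamma q]\qquad\text{for some }k_0 .
\]
In the second case we compare the ingredients of \eqref{term} one at a time.

First, \eqref{entries} gives $|c\cdot(\theta-\theta')|\le\eta$.

Second, let $k\in\supp p$. If $|\log(p_k/p_{k_0})|<H$, then $w_k=w_k'$. If $p_k/p_{k_0}\ge2^H$, then $|w_k|$ and $|w_k'|$ are at most $\eta$, by \eqref{entries}. If $p_k/p_{k_0}\le2^{-H}$, then $\kappa p_k<1$, so $c_k=0$ by Lemma \ref{flag}(a). Therefore $|w\cdot u-w'\cdot u'|\le CN^3\eta$. Since $|\partial_ag|\le2\pi$, this changes $g$ by at most $CN^3\eta$.

Third, $\lambda=(\kappa p_{k_0})(p_0/p_{k_0})(d/p_0)$. So either $\lambda$ and $\lambda'$ agree up to a factor $1+\eta$, or both are at least $1/\eta$, or both are at most $\eta$. In these three cases we use, respectively,
\[
|\lambda\,\partial_\lambda g|\le4\pi|a|,\qquad|g|\le2/\lambda,\qquad|g-2\pi ia|\le2\pi^2\lambda a^2 .
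\]
As $|a|\le3N^2$, replacing $\lambda$ by $\lambda'$ changes $g$ by at most $CN^4\eta$.

Together these estimates give $\norm{\zeta-\zeta'}_\infty\le CN^4\eta$.
\end{proof}

\subsection{The random projection}

It remains to take a union bound over the subsets in Lemma \ref{net}.

\medskip
\noindent\textit{Proof of Theorem \ref{few}.}
In view of Theorem \ref{mainthm} we may assume $m\le CN^4$. Regard the values of $\Psi$ as real vectors, which have at most $CN^4$ entries. Let $P$ be a real matrix with $m'=2m-N$ rows and with independent entries uniformly distributed in $[-1,1]$.

By \eqref{secant}, each $\zeta\in\Sigma$ has a real coordinate of absolute value at least $1/(2K_0)$. Conditioning on the columns of $P$ that multiply the other coordinates, we get
\[
\Pr\big(\norm{P\zeta}_\infty\le\varepsilon\big)\le(2K_0\varepsilon)^{m'} .
\]
Choose one vector from each subset in Lemma \ref{net}. On each subset, $P\zeta$ varies by at most $CN^8\eta$. Put $\varepsilon=C_1N^8\eta$, where $C_1$ is a large absolute constant. If all chosen vectors satisfy $\norm{P\zeta}_\infty>\varepsilon$, then
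\begin{equation}\label{good}
\norm{P\zeta}_\infty\ge\varepsilon/2\qquad\text{for all }\zeta\in\Sigma .
\end{equation}
Write $2K_0\varepsilon=A\eta$, so that $2\le A\le(qN)^C$. The probability that \eqref{good} fails is at most
\[
(qN)^{CN}\eta^{-4N}(A\eta)^{m'}=(qN)^{CN}A^{4N}(A\eta)^{m'-4N}.
\]
Here $m'-4N=2m-5N\ge m/3$. Choose $\eta$ so that $A\eta=(qN)^{-C_2N/m}$, where $C_2$ is a large absolute constant. The failure probability is then at most $2^{-N}$, and
\[
\varepsilon=\frac{(qN)^{-C_2N/m}}{2K_0}.
\]
Since $\varepsilon\ge(qN)^{-C}$, the upper bound in \eqref{secant} allows us to truncate the entries of $P$ to $O(\log(qN))$ bits while keeping \eqref{good} with $\varepsilon/4$ in place of $\varepsilon/2$.

By \eqref{upper}, the Euclidean Lipschitz constant of $P\Psi$ is at most $\sqrt{m'}\cdot CN^4\cdot N^2\le C_3N^8$ for an absolute integer $C_3$. For signals with equal moduli, \eqref{good} and Lemma \ref{torus}(a) give $\norm{P\Psi(x)-P\Psi(y)}\ge\varepsilon\,d_G(x,y)/C$. By Lemma \ref{moduli}, the map
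\[
\Phi(x)=\Big(|x|,\ \frac{P\Psi(x)}{C_3N^8}\Big)\in\R^N\times\R^{2m-N}=\C^m
\]
has distortion at most $CN^8/\varepsilon\le C\gamma N^{12}(qN)^{CN/m}$. The real and imaginary parts of $\e(c\cdot\theta)$ are combinations of $\e(\pm c\cdot\theta)$. So $\Phi$ is a phase transform, and its expansion is obtained from that of $\Psi$ in polynomial time.
\qed

\end{document}
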